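# Softmax as Block Averaging: A Short Proof that Attention Denoises Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention layers are widely used to denoise graphs. Khalafi et al. (2026) explain the role of the softmax through a theorem on block graphs: once the clean eigenvalues are known, one softmax layer reduces the error left by the noisy eigenvectors. Their proof uses three lemmas and a leading-order expansion. We give a one-page proof with no expansion, based on the fact that a softmax restricted to the true blocks reproduces the clean graph exactly. It yields an explicit temperature and a constant-factor improvement. We also show that the theorem is false if its printed hypothesis is read literally. Our proof holds under the concentration assumption made inside the original proof, up to a noise level that is optimal within a constant factor. For Gaussian noise, we prove the theorem under the printed hypothesis alone.

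## 1 Introduction

Graph diffusion models generate a graph by denoising it repeatedly, usually with an attention-based network (Vignac et al., 2023). Noise moves both the eigenvalues and the eigenvectors of the adjacency matrix, and a denoiser has to repair both. Khalafi et al. (2026) analyze this in three theorems. The first two concern the eigenvalues and are deduced from known results, namely the law of total variance and the theory of spiked Wigner matrices. Their Theorem 3 states that the softmax denoises the eigenvectors. It is the result that requires a substantial new argument, and we take it as their main theorem. Appendix C gives short proofs of the other two.

The original proof decomposes the noisy eigenvectors along the clean eigenspace and computes two losses in these coordinates. It then diagonalizes the Jacobian of the softmax, compares second and fourth moments to leading order, and reconciles two constraints on the temperature. We replace this with three observations. We (i) restrict each row of the softmax to its own block, after which the clean graph is an exact fixed point and only the error is left to average. We (ii) note that the averaging weights are nearly uniform. We (iii) use one identity for two projections to see that uniform averaging almost cancels the error.

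The paper makes three contributions.

- **C1. A short proof.** One deterministic lemma shows that the softmax multiplies the loss by at most $9/16$ (Theorem 1). Appendices B.1 and B.2 contain the entire proof. Its only outside ingredient is the Hoffman–Wielandt inequality.
- **C2. The correct hypotheses.** The printed statement omits a concentration assumption that its proof uses, and it allows too much noise when the number of blocks is very large. Each defect admits a counterexample, and the second counterexample shows that our noise level is optimal (Proposition 1).
- **C3. Unbounded and discrete noise.** The same lemma handles Gaussian noise, small multiples of any nondegenerate noise of finite variance, and a range of edge-flip probabilities (Theorem 2).

### 1.1 Literature review

**Softmax denoising.** The only earlier proof that we know is in Appendix C.7 of Khalafi et al. (2026). The statement and the view of the softmax as an approximate projection are theirs. Our bound on the mass that leaves a block is the elementary estimate inside their Lemma 4. Steps (ii) and (iii) do the work of their Lemmas 5 and 2. We invoke none of these lemmas.

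**Attention as averaging.** Ramsauer et al. (2021) show that softmax updates lead near the mean of a well-separated cluster of patterns. Wang et al. (2018) denoise networks by multiplying on both sides by a stochastic matrix. The identity for two projections used in step (iii) is standard in perturbation theory (Kato, 1966).

## 2 Denoising Graphs by Block Averaging

**Problem Setup.** Let $n=km$. The clean graph $A\in\mathbb R^{n\times n}$ is block diagonal with $k$ all-ones blocks of size $m$, and $i\sim j$ means that $i$ and $j$ share a block. We observe $\tilde A=A+\mathcal E$, where $\mathcal E$ is a symmetric random matrix. Write $A=U\Lambda U^\top$ and $\tilde A=\tilde U\tilde\Lambda\tilde U^\top$, with eigenvalues in decreasing order, and set
$$\hat A=\tilde U\Lambda\tilde U^\top,\qquad D=\hat A-A.$$
With $\sigma$ the row-wise softmax and $\alpha>0$, the denoiser is
$$g_\alpha=S\hat AS^\top,\qquad S=\sigma(\alpha\hat A).$$
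The losses before and after the softmax are
$$\ell_{\rm basis}=\mathbb E\|D\|_F^2,\qquad \ell_{\rm soft}(\alpha)=\mathbb E\|g_\alpha-A\|_F^2.$$
We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. Logarithms are natural.

After a term common to both sides is cancelled, Theorem 3 of Khalafi et al. states that $\ell_{\rm soft}(\alpha)<\ell_{\rm basis}$ for some $\alpha>0$ whenever
$$\mathbb E\|\mathcal E\|_F^2\ll\min\Big(1,\frac{m^2}{\log^2k}\Big).\tag{1}$$
The conclusion requires $\ell_{\rm basis}>0$, which forces $m\ge2$. Their proof also assumes an almost sure bound on the squared eigenvector error, which equals $\|D\|_F^2/(2m^2)$, and takes that bound to be of the order of the mean. This is their Assumption 2 together with their final translation to the noise scale. We state these conditions explicitly.

**Assumption 1.** We have $\ell_{\rm basis}>0$, and $\|D\|_F\le K\sqrt{\ell_{\rm basis}}$ almost surely, for a constant $K$.

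The argument rests on the following inequality, which holds for each realization of the noise. It is proved in Appendix B.1.

**Lemma 1 (Averaging halves the error).** *Let $m\ge2$ and $\alpha\ge\log m$. If*
$$\|D\|\le r(\alpha):=\frac{\sqrt m\,\log m}{12\alpha},$$
*then*
$$\|g_\alpha-A\|_F\le\tfrac12\|D\|_F+3n^2e^{-\alpha/2}.$$

We choose the temperature so that the last term equals $\frac14\sqrt{\ell_{\rm basis}}$:
$$\alpha^\star=2\log\frac{12n^2}{\sqrt{\ell_{\rm basis}}}.$$
Since $\|D\|_F\le2m\sqrt k\le2n$, we always have $\alpha^\star\ge\log m$. This gives the main theorem, proved in Appendix B.2.

**Theorem 1 (Softmax reduces the loss).** *There is $c>0$, depending only on $K$, such that Assumption 1 and*
$$\mathbb E\|\mathcal E\|_F^2\le c\,\frac{m\log^2m}{\log^2n}\tag{2}$$
*imply $\ell_{\rm soft}(\alpha^\star)\le\frac9{16}\,\ell_{\rm basis}<\ell_{\rm basis}$.*

**Remark 1.** Since $\log n\le2\max(\log m,\log k)$,
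$$\frac{m\log^2m}{\log^2n}\ge\frac{\log^2m}{4m}\,\min\Big(1,\frac{m^2}{\log^2k}\Big).$$
Thus, for each block size, (1) implies (2) uniformly in $k$. The implication is also uniform in $m$ as long as $\log k=O(\sqrt m\log m)$, because $m\log^2m/\log^2n$ is then bounded below. For larger $k$, the next section shows that (2) is the true threshold. When $k$ is polynomial in $m$, condition (2) admits noise energy of order $m$, whereas (1) admits only order one.

## 3 How Much Noise Softmax Can Remove

We first show that Assumption 1 cannot simply be dropped and that (2) cannot be relaxed. The proof is in Appendix B.3.

**Proposition 1 (Both hypotheses are needed).** *Each of the following classes contains a noise for which $\ell_{\rm soft}(\alpha)>\ell_{\rm basis}>0$ for every $\alpha>0$.*

*(a) For any $m,k\ge2$ and $\epsilon>0$, the noises with $\|\mathcal E\|_F\le\epsilon$ almost surely.*

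*(b) For any $m\ge16$ and $k\ge m^8$, the deterministic noises with $\|\mathcal E\|_F^2\le11\,m\log^2m/\log^2n$.*

**Remark 2.** By (a), no upper bound on the size of the noise suffices by itself. The noise in (b) satisfies Assumption 1 with $K=1$. For $k=2^m$ and $m\to\infty$, its energy tends to zero while the right side of (1) equals one. Hence (1) with an absolute constant is insufficient even under Assumption 1.

The noise in (a) vanishes except on a very rare event. For the usual noise models, Assumption 1 can be removed, as we prove in Appendix B.4.

**Theorem 2 (Noise without Assumption 1).** *Let $m,k\ge2$. There is an absolute constant $c>0$ such that $\ell_{\rm basis}>0$ and $\ell_{\rm soft}(\alpha^\star)<\ell_{\rm basis}$ in each of the following cases.*

*(a) Small noise of any shape. Here $\mathcal E=\tau Z$, where $\mathbb E\|Z\|_F^2<\infty$ and $\mathbb P(AZ\ne ZA)>0$, and $\tau>0$ is small enough in terms of $m$, $k$ and the law of $Z$.*

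*(b) Gaussian noise. The entries on and above the diagonal are independent centered Gaussians, of variance $\tau^2>0$ off the diagonal and at most $2\tau^2$ on it, and $\mathbb E\|\mathcal E\|_F^2\le c$.*

*(c) Edge flips. Each pair of distinct nodes is flipped independently with probability $p$, where $e^{-c\sqrt m\log m}\le p\le n^{-2}$.*

Part (b) gives the printed theorem for Gaussian noise, with an absolute constant and without the second term in (1).

## 4 Conclusions

On a block graph, the softmax denoiser replaces each entry by a weighted average over a pair of blocks, up to an exponentially small error. Any such average preserves the clean graph, and a nearly uniform one cancels most of the eigenvector error. These two facts prove the softmax theorem of Khalafi et al. with an explicit temperature and an optimal noise level.

## A Limitations and Future Directions

We do not prove the printed statement for every noise distribution, since Proposition 1 refutes it. Edge flips with $p<e^{-c\sqrt m\log m}$ are outside Theorem 2. As in the original theorem, the blocks have equal sizes. With unequal sizes, $\hat A$ is no longer a multiple of a projection, and identity (3) below would need a replacement.

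## B Proofs

We abbreviate $\ell=\ell_{\rm basis}$.

### B.1 Proof of Lemma 1

The matrices $P=A/m$ and $Q=\hat A/m=P+D/m$ are orthogonal projections. Expanding $D=m(Q-P)$ gives
$$D=QD+DP.\tag{3}$$
Put $t=\|D\|/\sqrt m$, so that $\alpha t\le\frac1{12}\log m$ and $t\le\frac1{12}$. The rows of $P$ have norm $1/\sqrt m$, so those of $Q$ have norm at most $(1+t)/\sqrt m$. Hence the rows of $QD$ have norm at most $t(1+t)$, and the entries of $DP$ are at most $t$ in absolute value. By (3), all entries of $D$ lie in $[-\frac14,\frac14]$.

**Restricting to the blocks.** Let row $i$ of $T$ be row $i$ of $S$ conditioned on the block of $i$. Then $T$ is block diagonal with row sums one. So $TA=A$, and
$$T\hat AT^\top-A=TDT^\top.$$

The entries of $\hat A$ are at least $\frac34$ inside the blocks and at most $\frac14$ outside. Each row of $S$ therefore puts mass at most $ke^{-\alpha/2}$ outside its block. Now $(g_\alpha)_{ij}$ is the mean of $\hat A_{XY}$, where $X$ and $Y$ are drawn independently from rows $i$ and $j$ of $S$. The entry $(T\hat AT^\top)_{ij}$ is the same mean conditioned on $X\sim i$ and $Y\sim j$. This event fails with probability at most $2ke^{-\alpha/2}$, and the entries of $\hat A$ lie in an interval of length $\frac32$. The two means thus differ by at most $3ke^{-\alpha/2}$, which gives
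$$\|g_\alpha-A\|_F\le\|TDT^\top\|_F+3n^2e^{-\alpha/2}.\tag{4}$$

**The weights are nearly uniform.** Fix $i$. By (3), $\hat A_{ia}=1+(DP)_{ia}+(QD)_{ia}$ for $a\sim i$, and the first two terms do not depend on $a$. On its block, row $i$ of $T$ is therefore $w/(m\bar w)$, where $w_a=e^{x_a}$, $x_a=\alpha(QD)_{ia}$, and $\bar w$ is the mean of $w$. We have
$$\|x\|\le\alpha t(1+t)\le\rho:=\tfrac1{10}\log m,$$
so $\bar w\ge e^{-\rho}$ and $|w_a-1|\le e^\rho|x_a|$. Row $i$ of $T-P$ then has norm
$$\frac{\|w-\bar w\mathbf 1\|}{m\bar w}\le\frac{\|w-\mathbf 1\|}{m\bar w}\le\frac{\rho e^{2\rho}}m.$$
The matrix $T-P$ is block diagonal. Bounding each block by its Frobenius norm,
$$\|T-P\|\le\frac{\rho e^{2\rho}}{\sqrt m}=\frac{\log m}{10\,m^{3/10}}\le\frac1{3e}<\frac18.$$

**Uniform weights cancel the error.** Multiplying (3) on the right by $P$ gives $QDP=0$, that is, $PDP=-D^2P/m$. So $\|PDP\|_F\le t\|D\|_F$. Writing $T=P+(T-P)$, we get
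$$\|TDT^\top\|_F\le\Big(\frac1{12}+\frac28+\frac1{64}\Big)\|D\|_F\le\frac12\|D\|_F.$$
With (4), this proves the lemma. ∎

### B.2 Proof of Theorem 1

The Hoffman–Wielandt inequality for symmetric matrices (see Bhatia, 1997) states that $\|\tilde\Lambda-\Lambda\|_F\le\|\mathcal E\|_F$. Since $D=\mathcal E-\tilde U(\tilde\Lambda-\Lambda)\tilde U^\top$, it gives $\|D\|_F\le2\|\mathcal E\|_F$. By (2),
$$z:=\sqrt{\ell/m}\le2\sqrt c\,\frac{\log m}{\log n}\le2\sqrt c.$$
Using $12n^2\le n^6$ and $z\log(1/z)\le\sqrt z$, we find
$$\alpha^\star z\le12z\log n+2z\log(1/z)\le24\sqrt c\,\log m+3c^{1/4}.$$
As $\log m\ge\log2$, this is at most $(\log m)/(12K)$ when $c$ is small in terms of $K$. Thus $\|D\|\le K\sqrt\ell\le r(\alpha^\star)$ almost surely. Lemma 1 and Minkowski's inequality give
$$\sqrt{\ell_{\rm soft}(\alpha^\star)}\le\tfrac12\sqrt\ell+\tfrac14\sqrt\ell=\tfrac34\sqrt\ell.\qquad∎$$

### B.3 Proof of Proposition 1

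For $0<d\le\frac14$, let $y=(b+d,b,\dots,b)\in\mathbb R^m$, with $b>0$ chosen so that $\|y\|^2=m$. Then
$$\tfrac34\le b<1<b+d,\qquad 1-b^2=\frac{d(2b+d)}m\le\frac{3d}m,\qquad 1-b\le\frac{2d}m.$$
Let $\mathcal E_d$ be the noise that replaces the first block of $A$ by $yy^\top$. It preserves the spectrum, so $\hat A=A+\mathcal E_d$. Its energy is
$$\|\mathcal E_d\|_F^2=2m^2-2(\mathbf 1^\top y)^2=2(m-1)d^2.$$
Let $L_d(\alpha)$ and $L_0(\alpha)$ be the values of $\|g_\alpha-A\|_F^2$ under the noises $\mathcal E_d$ and $0$.

**Part (a).** Choose $d$ with $\|\mathcal E_d\|_F\le\epsilon$. Under this noise, as $\alpha\to\infty$, every row of $S$ in the first block concentrates on node 1. All entries of $g_\alpha$ in that block then tend to $(b+d)^2$. Hence
$$\liminf_{\alpha\to\infty}L_d(\alpha)\ge m^2\big((b+d)^2-1\big)^2=(m-1)^2d^2(2b+d)^2>\|\mathcal E_d\|_F^2,$$
because $2b+d\ge\frac74$. So $L_d(\alpha)>\|\mathcal E_d\|_F^2$ for all $\alpha$ beyond some $\alpha_0$.

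Without noise, the off-block entries of $g_\alpha$ are positive. The continuous function $L_0$ therefore has a positive minimum $\gamma$ on $[0,\alpha_0]$. Choose $p>0$ with $(1-p)\gamma>p\|\mathcal E_d\|_F^2$. Let $\mathcal E=\mathcal E_d$ with probability $p$, and $\mathcal E=0$ otherwise. For every $\alpha$,
$$\ell_{\rm soft}(\alpha)=pL_d(\alpha)+(1-p)L_0(\alpha)>p\|\mathcal E_d\|_F^2=\ell.$$

**Part (b).** Take $\mathcal E=\mathcal E_d$ with $d=2\log m/\log k\le\frac14$. The stated bound on its energy follows from $\log n\le\frac98\log k$. Suppose that $L_d(\alpha)\le2md^2$ for some $\alpha>0$. It suffices to reach a contradiction.

The untouched blocks force $\alpha$ to be large. Put $\theta=(k-1)e^{-\alpha}$. A row of $S$ in an untouched block is constant on each block. It gives mass $q=1/(1+\theta)$ to its own block and less to each other block. The mean of $\hat A$ is at most one on each diagonal block, and $\hat A$ vanishes elsewhere. So $(g_\alpha)_{ij}\le q$ when $i$ and $j$ share an untouched block, and
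$$(k-1)m^2(1-q)^2\le2md^2.$$
As $k\ge m^8$, this gives $1-q\le d/m^4$. Hence $\theta\le2d/m^4$ and $e^\alpha\ge k$.

Now let $i$ be in the first block. The entry $\hat A_{i1}$ exceeds the other in-block entries of its row by $y_id\ge d/2$, and $e^{\alpha d/2}\ge m$. Node 1 therefore receives at least half of the in-block mass. Also $\hat A_{i1}\ge b^2+bd\ge1$, so the mass outside the block is at most $m\theta\le d/16$. It follows that
$$\sum_{a\le m}S_{ia}y_a\ge\Big(1-\frac d{16}\Big)\Big(b+\frac d2\Big)\ge\Big(1-\frac d{16}\Big)\Big(1+\frac{3d}8\Big)\ge1+\frac d4.$$
Since $\hat A$ has nonnegative entries, $(g_\alpha)_{ij}\ge(1+d/4)^2\ge1+d/2$ throughout the first block. Then $L_d(\alpha)\ge m^2d^2/4>2md^2$, a contradiction. ∎

### B.4 Proof of Theorem 2

In each case we may assume $\mathbb E\|\mathcal E\|_F^2\le1$. Weyl's inequality $\|\tilde\Lambda-\Lambda\|\le\|\mathcal E\|$ gives $\|D\|\le2\|\mathcal E\|$. Also $\|D\|=m\|Q-P\|\le m$.

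**A lower bound on $\ell$.** Since $\hat A$ commutes with $\tilde A$,
$$N:=A\mathcal E-\mathcal EA=\tilde AD-D\tilde A.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\|N\|_F\le2\,\mathbb E\big[\|\tilde A\|\,\|D\|_F\big]\le2(m+1)\sqrt\ell\le3m\sqrt\ell.\tag{5}$$
For $i\not\sim j$, the entry $N_{ij}$ is a signed sum of $2m-2$ distinct off-block entries of $\mathcal E$.

**Reduction to a tail bound.** Let $\eta=\max_{i,j}|D_{ij}|\le\|D\|$. If $\eta\le\frac14$, then (4) holds, and $\|TDT^\top\|_F\le n\eta$ because $T$ is stochastic. If $\eta>\frac14$, the entries of $g_\alpha$ lie in $[-\eta,1+\eta]$, so $\|g_\alpha-A\|_F\le n(1+\eta)\le5n\eta$.

Put $r=r(\alpha^\star)$. We use these two bounds when $\|D\|>r$, and Lemma 1 otherwise. This gives
$$\sqrt{\ell_{\rm soft}(\alpha^\star)}\le\tfrac34\sqrt\ell+5n\sqrt R,\qquad R=\mathbb E\big[\|D\|^2\,\mathbf 1\{\|D\|>r\}\big].$$
It remains to check that $20n\sqrt R<\sqrt\ell$.

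**Part (a).** By (5), $\sqrt\ell/\tau$ is bounded away from zero as $\tau\to0$. Hence $\alpha^\star=O(\log(1/\tau))$ and $r/\tau\to\infty$. By dominated convergence,
$$R\le4\tau^2\,\mathbb E\big[\|Z\|^2\,\mathbf 1\{\|Z\|>r/(2\tau)\}\big]=o(\tau^2)=o(\ell).$$

**Part (b).** The hypothesis gives $n\tau\le\sqrt{2c}\le1$. For $i\not\sim j$ we have $\mathbb E|N_{ij}|\ge\tau$, so (5) gives $\sqrt\ell\ge\tau^2/3$. Consequently $r\ge1/(25\log(36/\tau^4))$.

The standard norm bound for symmetric matrices with independent sub-Gaussian entries (Vershynin, 2018, Corollary 4.4.8) gives, for an absolute constant $C$ and all $u>0$,
$$\mathbb P\big(\|\mathcal E\|>C\tau(\sqrt n+u)\big)\le4e^{-u^2}.$$
Take $u=\tau^{-1/2}\ge\sqrt n$. For small $c$, we get $\|D\|\le4C\sqrt\tau\le r$ except with probability $4e^{-1/\tau}$. Then, again for small $c$,
$$20n\sqrt R\le40\,\tau^{-2}e^{-1/(2\tau)}<\tau^2/3\le\sqrt\ell.$$

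**Part (c).** For $i\not\sim j$, exactly one term of $N_{ij}$ is nonzero with probability $(2m-2)p(1-p)^{2m-3}\ge p$. So (5) gives $\sqrt\ell\ge p/(3m)\ge p^2$. Since $p\le n^{-2}\le\frac1{16}$, it follows that $\alpha^\star\le8\log(1/p)$, and $r\ge1/(96c)\ge42$ for small $c$.

The norm $\|\mathcal E\|$ is at most the largest number of flips at one node. Therefore $\mathbb P(\|D\|>r)\le n(np)^{21}\le p^{10}$, and
$$20n\sqrt R\le20nm\,p^5\le20p^4<p^2\le\sqrt\ell.\qquad∎$$

## C The Two Theorems on Attention Scores

For completeness, we prove the other two theorems of Khalafi et al. The ideas in this appendix are classical, and nothing above depends on it. Here $A$ is no longer the block graph of Section 2, and $B=\tilde U^\top A\tilde U$.

### C.1 Spectral diversity

Their Theorem 1 compares estimators $\tilde Uh\tilde U^\top$ of a random graph $A$. In spectral attention, $h$ is any function of $\tilde\Lambda$. In standard attention, $h$ is a constant matrix, of unrestricted rank as in their proof. With $M=\mathbb E[B\mid\tilde\Lambda]$, the claim is that the two optimal losses differ by $\mathbb E\|M-\mathbb EB\|_F^2$.

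Orthogonal invariance and Pythagoras' theorem give
$$\mathbb E\|\tilde Uh\tilde U^\top-A\|_F^2=\mathbb E\|h-M\|_F^2+\mathbb E\|M-B\|_F^2.$$
The first term on the right has minimum $0$ over functions and minimum $\mathbb E\|M-\mathbb EB\|_F^2$ over constants. ∎

### C.2 Outlier shrinkage

We use the normalization of their proof. The matrix $A$ is deterministic and symmetric, with bounded rank and bounded norm. The noise is $\mathcal E=vW/\sqrt n$, where the entries of $W$ are i.i.d. up to symmetry, with mean zero, variance one and finite fourth moment. Define
$$\eta_{\rm out}(\lambda)=\operatorname{sgn}(\lambda)\sqrt{\max(\lambda^2-4v^2,0)}.$$
The sign, which is missing from their statement, is needed for negative outliers. We show that
$$\mathbb E\max_{i,j}\big|B_{ij}-\eta_{\rm out}(\tilde\lambda_i)\delta_{ij}\big|\to0.$$
By Jensen's inequality, the same then holds with $\mathbb E[B\mid\tilde\Lambda]$ in place of $B$, which is the entrywise limit in their Theorem 2.

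The resolvent formula for eigenvectors used below is that of Benaych-Georges and Nadakuditi (2011). For shrinkage in this model, see Donoho and Feldman (2022). We do not need the locations of the outliers, and we use only two facts about the noise. Let $\mu$ be the semicircle law on $[-2v,2v]$. The following limits hold in probability:

- $\|\mathcal E\|\to2v$ (Bai and Yin, 1988).
- $x^\top f(\mathcal E)x\to\int f\,d\mu$ for any deterministic unit vectors $x=x_n$ and any bounded continuous $f$ (Bai and Pan, 2012).

*Proof.* The maximum above is at most $2\|A\|+\|\mathcal E\|$. Moreover, Cauchy–Schwarz is not needed to control it: we first prove convergence in probability, and then pass to the mean.

From any subsequence, extract one along which the two limits hold almost surely, for countably many $f$ and finitely many sequences of vectors. By polarization and uniform approximation, we may then assume
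$$x^\top f(\mathcal E)y=x^\top y\int f\,d\mu+o(1)\tag{6}$$
for every $f$ continuous near $[-2v,2v]$, uniformly over bounded $x,y$ in the range of $A$.

Take any sequence of index pairs $(i,j)$. After a further extraction, $\tilde\lambda_i\to\lambda$, $\tilde\lambda_j\to\lambda'$, and $\delta_{ij}$ is constant. Put $x=A\tilde u_i=(\tilde\lambda_i-\mathcal E)\tilde u_i$ and $y=A\tilde u_j$, so that $B_{ij}=x^\top\tilde u_j$.

Suppose $|\lambda|\le2v$. For every $\epsilon>0$,
$$1\ge x^\top\big((\tilde\lambda_i-\mathcal E)^2+\epsilon\big)^{-1}x=\|x\|^2\int\frac{d\mu(s)}{(\lambda-s)^2+\epsilon}+o(1).$$
The integral diverges as $\epsilon\downarrow0$. So $x\to0$ and $B_{ij}\to0$, as required. The case $|\lambda'|\le2v$ is symmetric.

Otherwise $\tilde u_i=(\tilde\lambda_i-\mathcal E)^{-1}x$ and $\tilde u_j=(\tilde\lambda_j-\mathcal E)^{-1}y$. With $G(\lambda)=\int(\lambda-s)^{-1}d\mu(s)$, equation (6) gives
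$$\delta_{ij}=x^\top y\int\frac{d\mu(s)}{(\lambda-s)(\lambda'-s)}+o(1),\qquad B_{ij}=x^\top y\,G(\lambda')+o(1).$$
The first integrand has constant sign, so its integral is nonzero. Hence $B_{ij}\to0$ for $i\ne j$, and $B_{ii}\to-G(\lambda)/G'(\lambda)$. This last limit equals $\eta_{\rm out}(\lambda)$, because $G(\lambda)=(\lambda-\eta_{\rm out}(\lambda))/(2v^2)$. Convergence in probability follows.

To pass to the mean, it suffices that $\|\mathcal E\|$ be uniformly integrable. The sequence $\|\mathcal E\|$ is tight, and its variance is bounded. Indeed, let $W'$ be an independent copy of $W$, and let $u$ be a unit vector with $|u^\top\mathcal Eu|=\|\mathcal E\|$. Replacing $W_{ab}$ and $W_{ba}$ by $W'_{ab}$ lowers $\|\mathcal E\|$ by at most $2v|u_au_b|\,|W_{ab}-W'_{ab}|/\sqrt n$. The Efron–Stein inequality bounds the variance by the expected sum of the squares of these decreases, so
$$\operatorname{Var}\|\mathcal E\|\le\frac{4v^2}n\,\mathbb E\max_{a,b}(W_{ab}-W'_{ab})^2\le4v^2\sqrt{\mathbb E(W_{12}-W'_{12})^4}.$$
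Thus $\|\mathcal E\|$ is bounded in $L^2$, which completes the proof. ∎
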